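# SEPARABLE INSTRUMENTAL REGRESSION WITH A NORMAL FIRST STAGE: THE ARITHMETIC OF THE INSTRUMENT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies the estimation of the instrumental regression $\alpha(X)+\beta(X)\gamma(Z)$, where all three functions are unknown. The first stage $Z=XW+V$ is known, $X$ is uniform on $[1,2]$ and $V$ is standard normal. The instrument $W$ takes the value $0$ and finitely many positive values, called doses. Any two doses identify the regression, but the minimax risk depends on their multiplicative relations. With $s$ bounded derivatives, the risk has order $(\log N)^{-s/2}$ if the doses lie in a geometric progression, however many there are. For any other set of algebraic doses it has order $(\log\log N/\log N)^s$, which no bounded instrument improves. For band-limited functions, the second case gives a polynomial speed and the first does not. For sums of $L$ products, we give finite sets of doses that attain the best speed, and show that $0$ together with the minimal number of identifying doses never does.

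Key words: instrumental variables, discrete instrument, ill-posed problem, minimax risk, theta function, Diophantine approximation

## 1 Introduction

The effect of an endogenous variable $Z$ on a response $Y$ often varies with an observed characteristic $X$. A parsimonious nonparametric description of this effect is:

$$Y=\alpha(X)+\beta(X)\gamma(Z)+U,\qquad E[U\mid X,W]=0. \tag{1.1}$$

Darolles, Florens and Renault (2002, Section 2.3), hereafter DFR, proposed this model to deal with variables that are both regressors and instruments. They identify it under a condition called conditional linear identifiability, and leave its estimation aside. When $Z$ is continuous, that condition requires $W$ to take infinitely many values. Yet (1.1) involves only functions of one variable, so a few values might be enough.

This paper asks *which finite sets of instrument values allow (1.1) to be estimated as fast as any instrument would*. We answer for the first stage:

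$$Z=XW+V, \tag{1.2}$$

where $W$ is a randomly assigned dose, $X$ measures exposure to it and $V$ is normal. One would expect the answer to depend on the number of doses or on their spread. It depends instead on whether their ratios are powers of a common number.

**Example 1.1:** Under Assumptions A.1–A.3 below, the minimax mean squared error in (1.1) has the following orders. The letter $c$ stands for a quantity bounded between two positive constants.

| Values of $W$ | $s$ bounded derivatives | Band-limited functions |
|---|---|---|
| $0,1$ | not identified | not identified |
| $0,1,2,4,\dots,2^k$, any $k\ge1$ | $(\log N)^{-s/2}$ | $\exp(-c\sqrt{\log N}\log\log N)$ |
| $0,1,2,3$ | $(\log\log N/\log N)^{s}$ | $N^{-c}$ |

No bounded instrument, discrete or continuous, improves on the orders in the last line.

Three lines of earlier work are related to this result.

i) Speeds of convergence for instrumental regression are given by DFR, Hall and Horowitz (2005), Darolles, Fan, Florens and Renault (2011), Chen and Reiss (2011), and Meunier, Li, Christensen and Gretton (2024). They follow from source or link conditions on a linear operator. Here that operator has an infinite dimensional null space, and the speed depends on how closely differences of separable functions can approach it.

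ii) Discrete instruments can identify the effect of a continuous variable. D'Haultfœuille and Février (2015) and Torgovitsky (2015) use independence and monotonicity. The closest work is Caetano and Escanciano (2021), who use mean restrictions and a first stage that varies with covariates. The covariates that provide identification must be additively separable from $Z$, which in (1.1) amounts to a constant $\beta$. The phenomenon studied here comes from the unknown $\beta$ (Remark 4.1). Feng (2020) uses covariates to supplement an instrument when $Z$ is discrete.

iii) Johnstone and Raimondo (2004) show that Diophantine properties govern the speed of boxcar deconvolution. There, a rational parameter destroys identification. Here identification holds for every choice of two or more doses, and rational doses fall on both sides of the dichotomy. The rigidity produced by two multiplicatively independent dilations is known for exact functional equations (Bézivin and Boutabaa (1992), Schäfke and Singer (2019)). Our upper bound requires a quantitative form of this principle.

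Section 2 defines the model, allowing for several products. Section 3 bounds the modulus of continuity of the inverse problem, and Section 4 deduces the speeds of convergence. Proofs are in the Appendix.

## 2 The separable regression and its identification

### 2.1 Definition

Let $I=[1,2]$ and $s\in\{1,2,\dots,\infty\}$. For an interval $J$, let $\Gamma_s(J)$ be the set of real $C^s$ functions on $J$ whose derivatives of all orders from $0$ to $s$ are bounded by one. The elements of $\Gamma_\infty(\mathbf R)$ are the band-limited functions of Example 1.1.

**Definition 2.1:** *$\mathcal M_{L,s}$ is the set of functions*

$$\varphi(z,x)=\alpha(x)+\sum_{l=1}^L\beta_l(x)\gamma_l(z),\qquad \alpha,\beta_l\in\Gamma_s(I),\quad\gamma_l\in\Gamma_s(\mathbf R).$$

The case $L=1$ is equation (2.10) of DFR. For $L\ge2$, all terms here depend on the same scalar $Z$, whereas DFR use separate subvectors. The parameter of interest is $\varphi$, so its components need no normalization.

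**Assumption A.1:** *$Z=XW+V$, where $X$, $W$, $V$ are independent, $X$ is uniform on $I$, $V\sim N(0,1)$, and $W$ has a known distribution with bounded support $\mathcal W\subset[0,\infty)$.*

**Assumption A.2:** *$Y=\varphi(Z,X)+U$, with $\varphi\in\mathcal M_{L,s}$, $E[U\mid X,W]=0$ and $E[U^2\mid X,W]\le\sigma^2$ for a fixed $\sigma>0$.*

The positive elements of $\mathcal W$ are called doses. We write $\|\varphi\|^2=E[\varphi(Z,X)^2]$ and $\varphi_x=\varphi(\cdot,x)$. For a bounded function $\gamma$, let:

$$G\gamma(t)=E\big[\gamma(V)e^{tV-t^2/2}\big],\qquad t\in\mathbf C.$$

This function is entire, is bounded by $\|\gamma\|_\infty e^{|t|^2/2}$, and equals $E[\gamma(t+V)]$ for real $t$. The map $G$ is one to one. The regression of $Y$ on the exogenous variables is:

$$E[Y\mid X=x,W=w]=T\varphi(x,w)=G\varphi_x(wx).$$

### 2.2 Identification

Definition 2.3 of DFR requires, in effect, that $T(\varphi)=0$ imply $\varphi=0$ for sums of any number of products. A difference of two elements of $\mathcal M_{L,s}$ has only $2L$ products. This leads to an elementary order condition, which will serve as a benchmark.

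**Proposition 2.1:** *Under A.1, if $\mathcal W$ has $K$ elements, $T$ is one to one on $\mathcal M_{L,s}$ if and only if $K\ge2L+1$.*

The position of the $K$ values plays no part in this statement.

## 3 Stability of the solution: an ill-posed inverse problem

### 3.1 Two kinds of doses

Take $L=1$ and $0\in\mathcal W$. Subtracting the regression at $w=0$ leaves $\beta(x)f(wx)$, where $f=G\gamma-G\gamma(0)$. Two structures $(\beta,f)$ and $(\tilde\beta,\tilde f)$ can therefore be confused when $f/\tilde f$ is nearly invariant under multiplication of its argument by the ratios of the doses.

If these ratios are powers of one number $q$, exactly invariant functions exist, namely quotients of theta functions. They do not contradict identification, because they have an essential singularity at the origin. However, a polynomial truncation of degree $O(\nu)$ removes the singularity with an error of only $e^{-c\nu^2}$. With two independent ratios, no such quotient exists. This suggests the following definition.

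**Definition 3.1:**

i) *$\mathcal W$ is $L$-geometric if, for some $q\in(0,1)$, its doses are contained in a union of $2L-1$ sets of the form $aq^{\mathbf Z}$.*

ii) *$\mathcal W$ is $L$-Diophantine if it contains all the numbers $w_0q_1^aq_2^b$, with integers $a,b\ge0$ and $a+b\le2L-1$. Here $w_0,q_1,q_2>0$, $q_2\ne1$, and $\theta=\log q_1/\log q_2$ satisfies, for some $c,\tau>0$:*

$$|m\theta-k|\ge cm^{-\tau}\qquad\text{for all integers }m\ge1\text{ and }k. \tag{3.1}$$

Almost every real $\theta$ satisfies (3.1). So does $\log q_1/\log q_2$ when $q_1,q_2$ are algebraic and multiplicatively independent. Indeed, a nonzero number $m\log q_1-k\log q_2$ then has modulus at least $\max(m,|k|,2)^{-C}$ (Baker (1975), Theorem 3.1).

### 3.2 The modulus of continuity

As in Donoho and Liu (1991), we measure ill-posedness by a modulus:

$$\omega(\varepsilon)=\sup\Big\{\|\varphi-\tilde\varphi\|^2:\ \varphi,\tilde\varphi\in\mathcal M_{L,s},\ \sup_{I\times\mathcal W}|T\varphi-T\tilde\varphi|\le\varepsilon\Big\}.$$

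Let $\delta_s(\nu)=\nu^{-s}$ for finite $s$, and $\delta_\infty(\nu)=\nu^{-\nu}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $L$, $s$, $\sigma$ and the distribution of $W$.

**Theorem 3.1:** *Assume A.1, and let $\lambda=\log(1/\varepsilon)$. For all small $\varepsilon$:*

i) *$\omega(\varepsilon)\ge\delta_s(C\lambda/\log\lambda)$;*

ii) *if $\mathcal W$ is finite, contains $0$ and is $L$-Diophantine, then $\omega(\varepsilon)\le\delta_s(c\lambda/\log\lambda)$;*

iii) *if $\mathcal W$ is finite and $L$-geometric, then $\omega(\varepsilon)\ge\delta_s(C\sqrt\lambda)$;*

iv) *if $L=1$ and $\mathcal W$ is finite and contains $0$ and two doses, then $\omega(\varepsilon)\le\delta_s(c\sqrt\lambda)$.*

Parts i) and iii) are proved in Appendix B, and parts ii) and iv) in Appendix C.

## 4 Statistical inverse problem

### 4.1 Estimation

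**Assumption A.3:** *The observations $(y_n,z_n,x_n,w_n)$, $n=1,\dots,N$, are i.i.d. copies of $(Y,Z,X,W)$.*

Let $R_N=\inf_{\hat\varphi}\sup E\|\hat\varphi-\varphi\|^2$, where the supremum is over all pairs of a function $\varphi$ and a distribution satisfying A.1–A.3.

When $\mathcal W$ is finite, divide $I$ into $m=\lceil N^{1/5}\rceil$ equal intervals $J$, and set:

$$\hat r(x,w)=\frac{m}{N\,P[W=w]}\sum_{n=1}^Ny_n\mathbf 1\{x_n\in J,\ w_n=w\},\qquad x\in J.$$

Fix a sequence in $\mathcal M_{L,s}$ whose image is uniformly dense in $T\mathcal M_{L,s}$. Let $\hat\varphi_N$ be its first element that minimizes $\sup|T\varphi-\hat r|$ up to $1/N$. This is regularization by restriction to a compact set.

**Proposition 4.1:** *Under A.1–A.3, $R_N\ge c_0\,\omega(N^{-1/2})$, where $c_0>0$ depends only on $L$ and $\sigma$. If $\mathcal W$ is finite, then also:*

$$\sup E\|\hat\varphi_N-\varphi\|^2\le\omega(CN^{-1/5})+CN^{-1/5}.$$

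### 4.2 Speed of convergence

We say that $R_N$ is *fast* if, for large $N$:

$$\delta_s\Big(\frac{C\log N}{\log\log N}\Big)\le R_N\le\delta_s\Big(\frac{c\log N}{\log\log N}\Big), \tag{4.1}$$

and *slow* if:

$$\delta_s\big(C\sqrt{\log N}\big)\le R_N\le\delta_s\big(c\sqrt{\log N}\big). \tag{4.2}$$

For finite $s$, these mean $R_N\asymp(\log\log N/\log N)^s$ and $R_N\asymp(\log N)^{-s/2}$. For $s=\infty$, they mean $-\log R_N\asymp\log N$ and $-\log R_N\asymp\sqrt{\log N}\log\log N$.

**Theorem 4.1:** *Assume A.1–A.3 and $L=1$. Let $\mathcal W$ consist of $0$ and a finite number, at least two, of doses.*

i) *If the doses lie in one geometric progression, $R_N$ is slow.*

ii) *If $\mathcal W$ is $1$-Diophantine, $R_N$ is fast.*

iii) *If the doses are algebraic, in particular rational, either i) or ii) applies. With three or more doses, ii) applies to Lebesgue almost every choice.*

*In cases i) and ii), $\hat\varphi_N$ attains the stated order.*

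Two doses always lie in a geometric progression. Thus three instrument values are needed to identify (1.1), and, when one of them is $0$, four are needed to reach the best speed.

**Theorem 4.2:** *Assume A.1–A.3, with any $L\ge1$.*

i) *The lower bound in (4.1) holds for every instrument, discrete or not.*

ii) *If $\mathcal W$ is finite, contains $0$ and is $L$-Diophantine, $R_N$ is fast, and $\hat\varphi_N$ attains this order.*

iii) *If $\mathcal W$ is finite and $L$-geometric, the lower bound in (4.2) holds. This covers every set of $2L+1$ values that contains $0$.*

**Example 4.1:** Let $\mathcal W=\{0\}\cup\{2^a3^b:0\le a<A,\ 0\le b<B\}$. Then $R_N$ is fast if and only if $\min(A,B)\ge2L$. The smaller set $\{0\}\cup\{2^a3^b:a,b\ge0,\ a+b\le2L-1\}$ also gives the fast speed. Removing the single dose $3^{2L-1}$ makes it $L$-geometric.

**Remark 4.1:** In the additive model $\alpha(X)+\gamma(Z)$, the speed is fast with $0$ and any single dose. Indeed, the proof of Theorem 3.1 i) uses only this model, and its upper bound is the case of one function in Proposition C.1.

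**Remark 4.2:** Condition (3.1) cannot be replaced by irrationality of $\theta$. Take $L=1$ and $s$ finite, and fix the number of doses, at least three, and their probabilities. For a dense $G_\delta$ set of dose vectors, $R_N\ge(\log N)^{-s/2}/\log\log N$ for infinitely many $N$ (Appendix A.4).

## 5 Concluding Remarks

In the separable model with first stage (1.2), counting instrument values settles identification but not precision. Several questions are not answered here.

i) The first stage is known and normal. The lower bounds remain valid in any larger model, but the upper bounds use this structure.

ii) The upper bounds use the value $W=0$ to eliminate $\alpha$.

iii) For $L\ge2$, Definition 3.1 is not exhaustive, and we do not prove that the lower bound in (4.2) is attained.

iv) For $s=\infty$, only the order of $\log R_N$ is determined. The estimator is defined by a nonconvex minimization, and its computation is not studied.

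# APPENDIX

## A Proofs

### A.1 Proof of Proposition 2.1

Let $K\ge2L+1$. Write a difference of two elements of $\mathcal M_{L,s}$ as $\sum_{i=0}^mc_i(x)e_i(z)$, where $m\le2L$ and the $e_i$ are linearly independent and span a space containing the constants. After a change of basis, $Ge_i(t)=t^{n_i}(1+O(t))$ with $0=n_0<\dots<n_m$. For distinct $w_0,\dots,w_m\in\mathcal W$:

$$\det[Ge_i(w_jx)]=x^{n_0+\dots+n_m}\big(\det[w_j^{n_i}]+O(x)\big).$$

By Descartes' rule of signs, a nonzero polynomial with at most $m+1$ monomials has at most $m$ positive roots. If it also vanishes at $0$, it has no constant term, and so has at most $m-1$ positive roots. Hence $\det[w_j^{n_i}]\ne0$. The left side is then a nonzero entire function of $x$. If $T$ annihilates the difference, all $c_i$ vanish almost everywhere. This determinant is the folded Wronskian of coding theory (see Guruswami and Kopparty (2016)).

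Let $K\le2L$, and take $e_i(z)=\cos(i\kappa z)$, $i=0,\dots,2L$, with $\kappa>0$ small. The $K\times(2L+1)$ matrix $[Ge_i(wx)]$ has a nonzero null vector $(c_i(x))$ whose nonzero entries are, up to sign, minors of the matrix. These are trigonometric polynomials with frequencies at most one if $\kappa$ is small enough. A small multiple of $\sum c_ie_i$ is then a nonzero difference of two elements of $\mathcal M_{L,\infty}$, and $T$ annihilates it. ■

### A.2 Proof of Proposition 4.1

Take $\varphi,\tilde\varphi$ with $\sup|T\varphi-T\tilde\varphi|\le N^{-1/2}$. Multiply both by $\kappa=\min\{1,\sigma/(\sqrt2(L+1))\}$, which keeps them in $\mathcal M_{L,s}$.

Following Chen and Reiss (2011), let $Y=\kappa T\varphi(X,W)+\xi$, with $\xi\sim N(0,\sigma^2/2)$ independent of $(Z,X,W)$. Then $U=Y-\kappa\varphi(Z,X)$ satisfies A.2. Do the same for $\tilde\varphi$. The Kullback divergence between the two sample distributions is at most $\kappa^2/\sigma^2\le1/2$. The two-point bound (Tsybakov (2009), Theorem 2.2) gives $R_N\ge c_0\|\varphi-\tilde\varphi\|^2$.

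For the upper bound, $T\varphi(\cdot,w)$ is uniformly Lipschitz. Each value of $\hat r$ therefore has bias at most $C/m$ and variance at most $Cm/N$. By Chebyshev's inequality and a union bound, $\sup|\hat r-T\varphi|\le CN^{-1/5}$ outside an event of probability at most $CN^{-1/5}$. In that case $\sup|T\hat\varphi_N-T\varphi|\le CN^{-1/5}$. On the exceptional event the loss is bounded. ■

### A.3 Proof of Theorems 4.1 and 4.2

The bounds follow from Proposition 4.1 and Theorem 3.1. The term $N^{-1/5}$ is absorbed by taking $c$ small.

For Theorem 4.1 iii), fix a dose $w_0$. If the numbers $\log(w/w_0)$ are all rational multiples of one number, the doses lie in a geometric progression. Otherwise two ratios $w/w_0$ are multiplicatively independent, and Baker's theorem gives (3.1). The almost everywhere statement follows from Fubini's theorem.

For Theorem 4.2 iii), if there are $2L$ doses, let $q$ be the ratio of two of them. Then $2L-1$ progressions cover the doses. ■

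### A.4 Proof of Remark 4.2

Let $O_j$ be the set of dose vectors for which some $N\ge j$ and some pair $\varphi,\tilde\varphi$ satisfy:

$$\sup|T\varphi-T\tilde\varphi|<N^{-1/2},\qquad c_0\|\varphi-\tilde\varphi\|^2>(\log N)^{-s/2}/\log\log N.$$

This set is open. By Theorem 3.1 iii) it contains all geometric dose vectors, and these are dense. Baire's theorem and Proposition 4.1 give the claim on $\bigcap_jO_j$. Removing the countably many hypersurfaces where $\theta$ is rational leaves a dense $G_\delta$ set. ■

## B Lower bounds on the modulus

### B.1 Test functions, and proof of Theorem 3.1 i)

Let $g$ be the standard normal density, $u_n=(-d/dz)^ne^{-2z^2}$ and $A_n^2=\int u_n^2\,dz$. For a real polynomial $P(t)=\sum p_nt^n$, set $\gamma_P=\sum p_nu_n/g$. Integration by parts and Plancherel's formula give:

$$G\gamma_P(t)=\sqrt{\pi/2}\;e^{-3t^2/8}P(t),\qquad\int(\gamma_Pg)^2dz=\frac14\int|P(i\xi)|^2e^{-\xi^2/4}d\xi. \tag{B.1}$$

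In particular, $A_n^2=2^{2n-1}\Gamma(n+\frac12)$ and $A_{n+1}/A_n=2\sqrt{n+1/2}$.

In terms of the orthonormal Hermite functions $h_n$, we have $u_n(z)=\pi^{1/4}2^n\sqrt{n!}\,h_n(\sqrt2z)e^{-z^2}$. For $n\ge1$, the estimate $|h_n(y)|\le C(n^{1/3}+|2n+1-y^2|)^{-1/4}$ (Askey and Wainger (1965)) implies $|h_n(y)|\le Cn^{-1/4}(1+|y|)^{1/2}$. Hence $|u_n(z)|\le CA_n(1+|z|)^{1/2}e^{-z^2}$. For finite $s$, Leibniz's rule gives:

$$\max_{j\le s}\|(u_n/g)^{(j)}\|_\infty\le Cn^{s/2}A_n. \tag{B.2}$$

Since $g(z-t)\ge cg(z)^2$ for bounded $t$, every bounded $\Delta(z,x)$ satisfies:

$$\|\Delta\|^2\ge c\int_I\int(\Delta_xg)^2\,dz\,dx. \tag{B.3}$$

For finite $s$, take $\gamma=c\nu^{-s/2}u_\nu/(gA_\nu)$, which belongs to $\Gamma_s(\mathbf R)$ by (B.2). Then $\|\gamma\|^2\ge c\nu^{-s}$, and $|T\gamma|\le C^\nu/A_\nu\le\nu^{-\nu/4}$ for large $\nu$. Choosing $\nu=\lceil C\lambda/\log\lambda\rceil$ proves i).

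For $s=\infty$, the constant function $\varepsilon$ gives $\omega(\varepsilon)\ge\varepsilon^2$, which proves i). ■

### B.2 A theta function vanishing at every dose

Let $d=2L$, and suppose that the doses lie in $\bigcup_{j<d}a_jq^{\mathbf Z}$, with $a_1,\dots,a_{d-1}>0$. Jacobi's product

$$\vartheta(t)=\prod_{k\ge0}(1-q^kt)(1-q^{k+1}/t)$$

is holomorphic on $\mathbf C\setminus\{0\}$. It vanishes exactly on $q^{\mathbf Z}$ and satisfies $\vartheta(qt)=-\vartheta(t)/t$. Put $\zeta_j=a_jx$ for $j<d$, and $\zeta_d=(\zeta_1\cdots\zeta_{d-1})^{-1}$. Define:

$$\Theta_x(t)=\prod_{j=1}^d\vartheta(t/\zeta_j).$$

For $x\in I$, all zeros of $\Theta_x$ are real, and $\Theta_x(wx)=0$ for every dose $w$.

Moreover $\Theta_x(qt)=t^{-d}\Theta_x(t)$, and this equation does not involve $x$. The numbers $\pi_k=q^{k(k-d)/(2d)}$ satisfy $\pi_{k+d}=q^k\pi_k$. Comparing Laurent coefficients gives:

$$\Theta_x(t)=\sum_{l=0}^{d-1}b_l(x)\sum_{k\equiv l\ (\mathrm{mod}\ d)}\pi_kt^k. \tag{B.4}$$

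The functions $b_l$ are holomorphic on $\mathbf C\setminus\{0\}$ and real on $I$. Thus $\Theta_x(t)$ is a sum of exactly $2L$ products.

Let $M(r)=\sum_k\pi_kr^k\ge1$. The ratio $|\Theta_x(ir)|/M(r)$ is positive, continuous and invariant under $r\mapsto qr$. Therefore:

$$|\Theta_x(ir)|\ge cM(r),\qquad x\in I,\ r>0. \tag{B.5}$$

Define the polynomials:

$$P_l(t)=t^{2\nu}\sum_{k\equiv l,\ |k|<\nu}\pi_kt^k,\qquad P_x=\sum_lb_l(x)P_l.$$

They vanish at $0$. Uniformly for $x\in I$ and $t$ in a compact subset of $\mathbf C\setminus\{0\}$:

$$P_x(t)=t^{2\nu}\big(\Theta_x(t)+O(e^{-c\nu^2})\big). \tag{B.6}$$

### B.3 Proof of Theorem 3.1 iii) for finite $s$

Let $S=\sum_{|k|<\nu}\pi_kA_{2\nu+k}$, so that $S\ge1$. By (B.2), for a small constant $c$:

$$\Delta(z,x)=c\,\nu^{-s/2}S^{-1}\sum_{l=0}^{2L-1}b_l(x)\gamma_{P_l}(z)$$

is a difference of two elements of $\mathcal M_{L,s}$. By (B.1) and (B.6), $|T\Delta|\le e^{-c\nu^2}$ on $I\times\mathcal W$ for large $\nu$.

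It remains to bound $\|\Delta\|$ from below. For $1\le\xi\le\nu$, the terms omitted from (B.4) at $t=i\xi$ total at most $C\sum_{|k|\ge\nu}\pi_k\nu^{|k|}$, which tends to zero. By (B.5):

$$|P_x(i\xi)|\ge c\,\pi_k\xi^{2\nu+k}\qquad\text{for every }|k|<\nu.$$

For $\nu\le n\le3\nu$ and large $\nu$, the interval $[1,\nu]$ carries at least half of $\int_0^\infty\xi^{2n}e^{-\xi^2/4}d\xi$. Indeed, under this weight $\xi^2/4$ has a Gamma distribution with parameter $n+\frac12$. So (B.1) gives:

$$\int(\gamma_{P_x}g)^2dz\ge c\max_{|k|<\nu}(\pi_kA_{2\nu+k})^2.$$

The second differences in $k$ of $\log(\pi_kA_{2\nu+k})$ equal $d^{-1}\log q+O(1/\nu)$. They are bounded above by a negative constant, so $S\le C\max_k\pi_kA_{2\nu+k}$. By (B.3), $\|\Delta\|^2\ge c\nu^{-s}$. Take $\nu=\lceil C\sqrt\lambda\rceil$. ■

### B.4 Proof of Theorem 3.1 iii) for $s=\infty$

Both factors in each product must now have all their derivatives bounded.

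Let $m=4\nu$ and $Q(t)=\big(\sin(t/m)/(t/m)\big)^m$. The function $QP_l$ has exponential type at most one, and its $L^1(\mathbf R)$ norm is at most $\nu^{C\nu}$. By the Paley–Wiener theorem, $QP_l(t)=\int_{-1}^1e^{i\xi t}\psi_l(\xi)d\xi$ with $|\psi_l|\le\nu^{C\nu}$. The real function

$$\gamma_l(z)=\int_{-1}^1e^{i\xi z+\xi^2/2}\psi_l(\xi)\,d\xi$$

satisfies $G\gamma_l=QP_l$, and all its derivatives are bounded by $\nu^{C\nu}$.

The functional equation of $\vartheta$ gives $|\vartheta(t)|\le C\exp(C\log^2|t|)$. Cauchy's formula gives the same bound for $b_l$. The $k$-th Laurent coefficient of $b_l$ is therefore $O(e^{-ck^2})$. Let $\tilde b_l$ be $x^\nu$ times the part of this Laurent series with $|k|<\nu$. It is a polynomial whose derivatives on $I$ are all bounded by $\nu^{C\nu}$, and $\tilde b_l=x^\nu(b_l+O(e^{-c\nu^2}))$ on $I$.

For a large constant $C_1$, the function $\Delta=\nu^{-C_1\nu}\sum_l\tilde b_l\gamma_l$ is a difference of two elements of $\mathcal M_{L,\infty}$. It satisfies $G\Delta_x(0)=0$ and, as in (B.6):

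$$G\Delta_x(t)=\nu^{-C_1\nu}x^\nu Q(t)\,t^{2\nu}\big(\Theta_x(t)+O(e^{-c\nu^2})\big).$$

Thus $|T\Delta|\le e^{-c\nu^2}$. Also $|G\Delta_x(i)|\ge c\nu^{-C_1\nu}$, by (B.5) and $|Q(i)|\ge1$.

For real $t$, the Cauchy–Schwarz inequality gives $|G\Delta_x(i)|^2\le e^{1+t^2}E[\Delta(t+V,x)^2]$. Hence $\|\Delta\|^2\ge c\nu^{-2C_1\nu}$. Take $\nu=\lceil C\sqrt\lambda\rceil$. ■

## C Upper bounds on the modulus

### C.1 Entire functions with few zeros

**Lemma C.1:** *Fix $B,\rho\ge1$. Let $\nu\ge2$, and let $f$ be entire with $|f(t)|\le\nu^{B\nu}e^{B|t|^2}$ and $\max_{|t|\le\rho}|f|\ge\nu^{-B\nu}$. There is a set $S$ of at most $C\nu$ points such that*

$$|f(t)|\ge(\eta/\nu)^{C\nu}\quad\text{whenever}\quad|t|\le\rho,\quad\operatorname{dist}(t,S)\ge\eta,\quad0<\eta\le1.$$

*The constant $C$ depends only on $B$ and $\rho$. In particular, for each fixed $a>0$, we have $|f|\ge\nu^{-C'\nu}$ on $[-\rho,\rho]$ outside a set of measure $\nu^{-a}$.*

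**Proof.** Choose $|t_0|\le\rho$ with $|f(t_0)|\ge\nu^{-B\nu}$. Let $S$ consist of the $m$ zeros of $f$ in $|t-t_0|\le4\rho$, counted with multiplicity. Jensen's formula on the circle of radius $4\rho\sqrt\nu$ gives $m\log\sqrt\nu\le C\nu\log\nu$, so $m\le C\nu$.

Write $f=Ph$, where $P$ is monic with these zeros. On $|t-t_0|=5\rho$ we have $|P|\ge1$, so $|h|\le H=\nu^{C\nu}$ inside this circle. Also $|h(t_0)|\ge\nu^{-B\nu}(4\rho)^{-m}$. Harnack's inequality for the nonnegative harmonic function $\log(H/|h|)$ on $|t-t_0|<4\rho$ gives $|h|\ge\nu^{-C\nu}$ on $|t-t_0|\le2\rho$. Finally, $|P(t)|\ge\eta^m$. For the last statement, take $\eta=\nu^{-a-1}/(2C)$. ■

### C.2 An algebra of sequences

The main estimate will be proved by contradiction along a sequence $\nu=\nu_j\to\infty$. Fix a free ultrafilter on the indices $j$. Inequalities between sequences are understood to hold on a set of indices belonging to it. We suppress $j$ from the notation.

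A sequence of numbers is *moderate* if its modulus is at most $\nu^{A\nu}$ for some $A$. It is *negligible* if its modulus is at most $\nu^{-A\nu}$ for every $A$. A sequence that is not negligible has a moderate inverse. Real moderate sequences modulo negligible ones therefore form a field $\mathbf k$, the asymptotic field of Lightstone and Robinson (1975).

Consider next the sequences of entire functions, real on $\mathbf R$, that satisfy $|f(t)|\le\nu^{B\nu}e^{B|t|^2}$ for some $B$. Call $f$ negligible if $\max_{|t|\le1}|f|$ is negligible. Lemma C.1 has two consequences:

i) the radius $1$ in this definition can be replaced by any fixed positive radius;

ii) a product of two non-negligible sequences is non-negligible.

The quotient $\mathcal A$ by the negligible sequences is thus an integral domain containing $\mathbf k$. Let $\mathcal K$ be its field of fractions. Each dilation $\sigma_qf(t)=f(qt)$, $q>0$, is an automorphism of $\mathcal A$ and of $\mathcal K$.

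### C.3 Two independent dilations

In this subsection, $q_1$ and $q_2$ satisfy (3.1).

**Lemma C.2:** *An element of $\mathcal K$ fixed by $\sigma_{q_1}$ and $\sigma_{q_2}$ belongs to $\mathbf k$.*

**Proof.** By changing the generators of the group of dilations, we may assume $q_2<1$ and $q_1=q_2^\theta$ with $0<\theta<1$. Condition (3.1) is preserved.

Let $R=h/f$ be fixed, with $f$ non-negligible. Then $f(t)h(q_it)-f(q_it)h(t)$ is negligible for $i=1,2$.

Put $r_m=q_2^{\{m\theta\}}$ for $0\le m\le\nu^2$, where braces denote the fractional part. For each $m$, either $r_{m+1}=q_1r_m$ or $q_2r_{m+1}=q_1r_m$. By Lemma C.1 with $a=3$, there is $t\in[1/2,1]$ such that $|f|\ge\nu^{-C\nu}$ at all the points $r_mt$ and $q_1r_mt$. The differences $R(r_{m+1}t)-R(r_mt)$ are then negligible, uniformly in $m$.

The number $\kappa=R(t)$ is moderate. Summing the differences shows that $h-\kappa f$ is uniformly negligible at the $\nu^2+1$ points $r_mt$. By (3.1), these points are at least $c\nu^{-2\tau}$ apart.

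Suppose that $h-\kappa f$ is not negligible. Lemma C.1 supplies a set $S$ of at most $C\nu$ points. One of the points $r_mt$ is at distance at least $c\nu^{-2\tau}/2$ from $S$, and there $|h-\kappa f|\ge\nu^{-C\nu}$. This is a contradiction, so $R=\kappa$. ■

**Lemma C.3:** *If $f_1,\dots,f_m\in\mathcal A$ are linearly independent over $\mathbf k$, the vectors $\sigma_{q_1}^a\sigma_{q_2}^b(f_1,\dots,f_m)$, with $a,b\ge0$ and $a+b\le m-1$, span $\mathcal K^m$.*

**Proof.** This is the usual Casoratian argument. Let $E_n$ be the span of these vectors for $a+b\le n$. Since $\dim E_0=1$, we have $E_n=E_{n+1}$ for some $n\le m-1$. Both dilations map $E_n$ into itself, and hence onto itself. They therefore fix its unique reduced echelon basis, whose entries lie in $\mathbf k$ by Lemma C.2.

If $E_n\ne\mathcal K^m$, some nonzero vector of $\mathbf k^m$ annihilates $E_n$. It then annihilates $(f_1,\dots,f_m)$, contrary to independence. ■

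### C.4 One dilation

The next lemma shows that the cancellation obtained in Appendix B is the largest possible for two functions.

**Lemma C.4:** *Let $f,h\in\mathcal A$ be linearly independent over $\mathbf k$, let $0<q<1$, and choose representatives. Put $D(t)=f(t)h(qt)-f(qt)h(t)$. For fixed $\rho\ge1$ and $a>0$, we have $|D|\ge e^{-C\nu^2}$ on $[-\rho,\rho]$ outside a set of measure $\nu^{-a}$.*

**Proof.** By Cauchy's inequality, the Taylor coefficients satisfy $|f_n|\le\nu^{B\nu}(2eB/n)^{n/2}$ for $n\ge1$. A non-negligible function therefore has a coefficient of index at most $C\nu$ and modulus at least $\nu^{-C\nu}$.

Apply this to $f$, obtaining an index $i$, and then to $h-(h_i/f_i)f$. It follows that one of the minors $p_{jk}=f_jh_k-f_kh_j$, with $j<k\le C\nu$, has modulus at least $\nu^{-C\nu}$. After division of $f$ and $h$ by $\nu^{C\nu}$, we may assume that all $|p_{jk}|\le1$. We have:

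$$D(t)=\sum_{j<k}p_{jk}(q^k-q^j)\,t^{j+k}.$$

Set $a_{jk}=|p_{jk}|q^j$ and $M_n=\max\{a_{jk}:j<k,\ j+k=n\}$, with $M_n=0$ for $n\le0$. Then $M_n\le1$, and $M_{n_0}\ge\nu^{-C\nu}$ for some $n_0\le C\nu$. We look for a power of $t$ whose coefficient is dominated by a single term.

Fix $\mu\in(0,q]$ with $4\mu/(1-\mu)\le(1-q)/2$. Put $n^*=n_0+\nu$ and:

$$\psi(n)=\tfrac12\log(1/\mu)\,(n^*-n)_+^2.$$

For large $\nu$ we have $M_{n_0}e^{\psi(n_0)}>1$. So $M_ne^{\psi(n)}$ attains its maximum at some $n<n^*$, and $M_n\ge e^{-\psi(n)}\ge e^{-C\nu^2}$. The function $\psi$ is convex, and its second difference at $n$ is $\log(1/\mu)$. Maximality therefore gives:

$$M_{n-m}M_{n+m}\le\mu^mM_n^2,\qquad m\ge1. \tag{C.1}$$

Take two pairs with sum $n$, say $i<j<k<l$ with $i+l=j+k=n$. The Plücker relation $p_{il}p_{jk}=p_{ik}p_{jl}-p_{ij}p_{kl}$ and (C.1) yield:

$$a_{il}a_{jk}\le a_{ik}a_{jl}+q^{j-k}a_{ij}a_{kl}\le\big(\mu^{j-i}+q^{j-k}\mu^{k-i}\big)M_n^2\le2\mu^{j-i}M_n^2.$$

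Apply this with one of the two pairs attaining $M_n$. The values $a_{jk}$ of all other pairs with sum $n$ then total at most $4\mu M_n/(1-\mu)$.

Each term of $D$ has a coefficient of modulus between $(1-q)a_{jk}$ and $a_{jk}$. The coefficient of $t^n$ therefore has modulus at least $(1-q)M_n/2$. Consequently $\max_{|t|\le1}|D|\ge e^{-C\nu^2}$. Lemma C.1, with $\nu^2/\log\nu$ in place of $\nu$, completes the proof. ■

### C.5 Stability of the coefficients

**Proposition C.1:** *Let $\mathcal W$ be finite, and fix $\rho\ge1$, $a>0$ and $n\ge1$. Let $f_1,\dots,f_n$ be entire and real on $\mathbf R$, with $|f_i(t)|\le2e^{|t|^2/2}$. Let $c_i:I\to[-1,1]$ be measurable, and put $H_x=\sum_ic_i(x)f_i$. Assume that $|H_x(wx)|\le2\varepsilon$ for all $x\in I$ and all doses $w$.*

*There is a constant $C_2$, independent of the $f_i$ and $c_i$, such that for every integer $\nu\ge C_2$:*

$$\operatorname{Leb}\Big\{x\in I:\max_{|t|\le\rho}|H_x(t)|>\nu^{-\nu}\Big\}\le\nu^{-a}, \tag{C.2}$$

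*in each of the following cases:*

i) *$\varepsilon\le\nu^{-C_2\nu}$, and either $n=2L$ with $\mathcal W$ $L$-Diophantine, or $n=1$ with at least one dose;*

ii) *$\varepsilon\le e^{-C_2\nu^2}$, $n=2$, and there are at least two doses.*

**Proof.** Suppose not. For each $j\ge2$, take a counterexample with $C_2=j$. Then $\nu_j\to\infty$ and $\varepsilon$ is negligible.

Choose a maximal subfamily of the $f_i$ that is linearly independent over $\mathbf k$, say $f_1,\dots,f_m$. We can write:

$$H_x=\sum_{l\le m}\tilde c_l(x)f_l+N_x,$$

where $N_x$ is negligible on each fixed disc, uniformly in $x$. If $m=0$, this already contradicts the failure of (C.2).

In case i), there are doses $w_1,\dots,w_m$ such that $\det[f_l(w_ix)]$ is a non-negligible function of $x$. For $m=1$, any dose will do. In general, use Lemma C.3 and then dilate by the number $w_0$ of Definition 3.1.

By Lemma C.1, this determinant has modulus at least $\nu^{-C\nu}$ outside a subset of $I$ of measure $\nu^{-a}$. Its entries are moderate, and the sums $\sum_l\tilde c_l(x)f_l(w_ix)$ are uniformly negligible. By Cramer's rule, the $\tilde c_l(x)$ are uniformly negligible outside that subset. So is $\max_{|t|\le\rho}|H_x|$, a contradiction.

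In case ii), the same argument applies if $m=1$. If $m=2$, then $N_x=0$ and $\tilde c_l=c_l$. Take doses $w_1<w_2$, and apply Lemma C.4 with $q=w_1/w_2$ and $t=w_2x$. Outside a set of measure $\nu^{-a}$, Cramer's rule gives $|c_l(x)|\le e^{C\nu^2}\varepsilon\le e^{(C-j)\nu^2}$. This is negligible, again a contradiction. ■

### C.6 Proof of Theorem 3.1 ii) and iv)

Let $\Delta$ be a difference of two elements of $\mathcal M_{L,s}$ with $\sup|T\Delta|\le\varepsilon$. Write:

$$\Delta(z,x)=c_0(x)+\sum_{i=1}^{2L}c_i(x)\gamma_i(z),\qquad f_i=G\gamma_i-G\gamma_i(0),$$

with $c_i\in\Gamma_s(I)$ and $\gamma_i\in\Gamma_s(\mathbf R)$ for $i\ge1$. Then $G\Delta_x=T\Delta(x,0)+H_x$. Since $0\in\mathcal W$, we have $|H_x(wx)|\le2\varepsilon$.

Apply Proposition C.1 with $\rho=2\max\mathcal W+1$ and the largest admissible $\nu$. This $\nu$ has order $\lambda/\log\lambda$ in case ii) of the theorem, and $\sqrt\lambda$ in case iv).

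Consider a point $x$ such that $\max_{|t|\le\rho}|H_x|\le\nu^{-\nu}$. Put $F=G\Delta_x$, so that $|F|\le2\nu^{-\nu}$ on this disc. For $t=wx$ and each integer $0\le r\le s$, Parseval's identity for Hermite polynomials reads:

$$E\big[\partial_z^r\Delta(t+V,x)^2\big]=\sum_{k\ge r}\frac{F^{(k)}(t)^2}{(k-r)!}.$$

Cauchy's inequality on the circle of radius one about $t$ gives $|F^{(k)}(t)|\le2\,k!\,\nu^{-\nu}$. We use this for the terms $k<\nu$ of the identity with $r=0$. For the terms $k\ge\nu$, we use the identity with $r=\min(s,\nu)$, whose left side is at most $4L^2$. We obtain:

$$E\big[\Delta(t+V,x)^2\big]\le4\nu^{-\nu}+4L^2\,\frac{(\nu-r)!}{\nu!}. \tag{C.3}$$

For finite $s$, take $a=s$ in (C.2). Since $\Delta$ is bounded, the exceptional values of $x$ contribute at most $C\nu^{-s}$. Hence $\|\Delta\|^2\le C\nu^{-s}$.

For $s=\infty$, take $a=1$. The exceptional set must now be removed. Each $c_i$, $i\ge1$, extends to an entire function bounded by $e^{|x-1|}$. For fixed $|t|\le\rho$, the entire function $x\mapsto H_x(t)$ is bounded by $\nu^{-\nu}$ on at least half of $I$.

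Let $\nu'=\lfloor c\nu\rfloor$, with $c$ small. If this function exceeded $\nu'^{-\nu'}$ somewhere on $I$, Lemma C.1 would bound it below by $\nu'^{-C\nu'}>\nu^{-\nu}$ outside a set of measure $1/\nu'$. This is impossible. Thus $\max_{|t|\le\rho}|H_x|\le\nu'^{-\nu'}$ for every $x\in I$.

Inequality (C.3), with $\nu'$ in place of $\nu$, now gives $\|\Delta\|^2\le C/\nu'!\le\delta_\infty(c\nu)$. ■
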